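# The Minimax Cost of Making Causal Machine Learners Internally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Different causal machine learners perform best at different aggregation levels, but their estimates do not add up. We determine what it costs to make them add up. Under unconfoundedness, overlap and bounded outcomes, we use held-out data to turn arbitrary estimates for $K$ levels, nested or crossed, into one individualized effect function. At every level, the root mean squared error of its population aggregates, taken over the groups of that level, exceeds that of the supplied estimate by at most an additive remainder. This needs neither smooth effects nor knowledge of which estimates are accurate. For the individual level and groupings with at most $J$ groups, the remainder is of order

$$\sqrt{\frac{\log K}{\varepsilon n}}+\sqrt{\frac JN}+\delta_\mu\delta_p .$$

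Here $N$ held-out records contain covariates, $n$ of them also contain treatment and outcome, and $\varepsilon$ bounds the estimated propensity scores from below. The numbers $\delta_\mu,\delta_p\le1$ are uniform bounds on the error of the outcome regressions and the relative error of the propensity scores. Capped at $\delta_\mu$, this expression is the minimax cost up to universal constants. Thus a large number of groups can be paid for with covariate records alone.

## 1 Introduction

Causal machine learning allows one study to report an average treatment effect (ATE), group average treatment effects (GATEs) for several grouping variables, and individualized average treatment effects (IATEs). The true parameters are averages of one another. Decision makers expect the same of the estimates, since otherwise the findings for a group and for its members may contradict each other.

Lechner and Mareckova (2024, abbreviated as LM24) call this property *internal consistency*. They compare double machine learning (*dml*; Chernozhukov et al., 2018), the generalized random forest (*grf*; Athey, Tibshirani, and Wager, 2019) and the modified causal forest (*mcf*; Lechner, 2018). In their simulations, *dml* is preferred for the ATE and for few groups unless selection is strong, the *mcf* for many groups, and the forests for IATEs. Only the *mcf* is internally consistent. An applied researcher therefore seems to have to choose between the best method for each level and results that add up.

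This paper asks how real that choice is. Suppose we hold one estimate for each level, produced by any method and of unknown accuracy. Is there a single IATE function, computable from data, whose aggregates are about as accurate as the supplied estimates at all levels at once?

There are three obstacles. First, when two estimates disagree, we do not know which one should move. Second, averaging by region and averaging by occupation do not commute, so crossed levels cannot be treated one after the other. Third, the averages depend on the unknown covariate distribution. Re-estimating each of $J$ groups from $n$ outcomes would bring back an error of order $\sqrt{J/n}$, which is what smoothing across groups was meant to avoid.

The contribution is two-fold. First, for bounded outcomes under unconfoundedness and overlap, we construct an internally consistent learner that matches the root mean squared error (RMSE) of every supplied estimate, with leading constant one and an explicit remainder (Theorem 1). It covers multiple treatments and discrete as well as continuous conditioning variables. Second, for finite groupings and the individual level, we show that each term of the remainder is unavoidable. This determines the minimax cost of internal consistency up to universal constants (Theorem 2).

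The results have three implications:

1. The demand on outcome data grows only logarithmically in the number of levels and does not depend on the number of groups.
2. The number of groups matters only through the dependence between covariates. In experiments with independent covariates, one function matches the best supplied estimate for every subset of covariates, up to a root-$n$ term (Corollary 1).
3. The *dml* estimates for a coarse grouping can be reproduced exactly, so their confidence intervals remain available (Corollary 2).

Section 2 reviews related work. Section 3 introduces the framework. Section 4 presents the learner and its guarantee, and Section 5 the lower bounds. Section 6 concludes. All proofs are in Appendix A.

## 2 Review of estimation at several aggregation levels

### 2.1 One level at a time

Regressions of doubly robust scores on covariates are analysed by Semenova and Chernozhukov (2021) and Kennedy (2023). Minimax rates for IATEs are studied by Kennedy, Balakrishnan, Robins, and Wasserman (2024), Liu and Neykov (2026), and Hou and Li (2026).

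For a single squared loss, the best of $K$ candidates can be matched up to an excess risk of order $\log K/n$ (Tsybakov, 2003). Lan and Syrgkanis (2024) obtain such a result for treatment effects, with an additional term for nuisance errors. Applying these methods level by level does not yield estimates that add up.

### 2.2 Aggregates of one estimate

Bickel and Ritov (2003) ask when a rate-optimal function estimate also yields efficient estimates of root-$n$ estimable functionals. Kern, Kim, and Zhou (2024) post-process IATE estimates to be accurate on average over a class of groups. Persson, Bakker, Bohle, Feuerriegel, and von Wangenheim (2026) detect the group bias of IATE predictions and remove it by a shrinkage correction towards experimental GATEs.

Our benchmark is an arbitrary estimate for each level. It may be far more accurate than the direct group means.

### 2.3 Reconciliation and learning with several objectives

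Forecasters call internal consistency *coherence* (Athanasopoulos, Hyndman, Kourentzes, and Panagiotelis, 2024). Projection onto coherent forecasts improves a chosen weighted sum of losses (van Erven and Cugliari, 2015), but it may harm a single level. Minimum-trace reconciliation relies on unbiased inputs and their error covariance (Wickramasuriya, Athanasopoulos, and Hyndman, 2019). Roth, Tolbert, and Weinstein (2023) use outcome data to resolve disagreements between two individual-level predictors.

The closest work in method is multi-group and multi-objective learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022; Lee, Noarov, Pai, and Roth, 2022; Deng and Hsu, 2024). We take from it the idea, going back to Blackwell (1956), of weighting the objectives exponentially, responding to their weighted sum, and averaging over time. Multi-group learning averages individual losses within a group. Here the predictions are averaged before the error is squared, so the loss cannot be evaluated on one observation.

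We also borrow a quadratic correction in the exponent (as in Wintenberger, 2017), moving averages that track an inner expectation (Wang, Fang, and Liu, 2017), and marginal integration (Linton and Nielsen, 1995). Wegel, So, Park, and Yang (2025) show that unlabelled data can replace labels in a different multi-objective problem. To our knowledge, the simultaneous guarantee in Theorem 1 and the minimax cost in Theorem 2 are new.

## 3 Causal framework

### 3.1 Potential outcomes and aggregation levels

The treatment $D$ takes values in $\{0,\dots,M-1\}$. The potential outcomes $Y^d$ lie in $[0,1]$, and $Y=Y^D$ is observed. The covariates $X\in\mathbb R^p$ have an unknown distribution. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under that distribution. For a random function $h$, let $\|h\|_*=(E\|h\|^2)^{1/2}$.

**DEFINITION 1.** A *level* $k\in\{1,\dots,K\}$ consists of a subvector $Z_k$ of $X$, two different treatments $m_k,l_k$, and a function $f_k(z)\in[-1,1]$, called its *input*. Its target and its input error are

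$$\theta_k(z)=E(Y^{m_k}-Y^{l_k}\mid Z_k=z),\qquad err_k=\|f_k-\theta_k\|.$$

An empty $Z_k$ gives the ATE, and $Z_k=X$ gives the IATE. Any finite grouping is covered by appending its label to $X$. The same target may be listed several times with competing inputs.

Write $P_kh(z)=E(h(X)\mid Z_k=z)$, and $c_k(v)=v_{m_k}-v_{l_k}$ for $v\in\mathbb R^M$.

**DEFINITION 2.** An *internally consistent learner* maps the data to one function $\hat\nu:\mathbb R^p\to\mathbb R^M$. It estimates $IATE(m,l;x)$ by $\hat\nu_m(x)-\hat\nu_l(x)$. Its aggregate and its error at level $k$ are

$$\hat\theta_k=P_kc_k(\hat\nu),\qquad RMSE_k=\|\hat\theta_k-\theta_k\|_* .$$

Such a learner predicts from covariates only. Its estimates add up across levels and across treatment pairs. The aggregate $\hat\theta_k$ is what one obtains by averaging its predictions over the population. As in the simulations of LM24, accuracy is summarised over the groups of a level.

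### 3.2 Assumptions and data

We assume that $Y^d$ is independent of $D$ given $X$, and that $p_d(x)=P(D=d\mid X=x)>0$. Then $\mu_d(x)=E(Y\mid X=x,D=d)$ equals $E(Y^d\mid X=x)$, and $\theta_k=P_kc_k(\mu)$.

A training sample provides the inputs $f_k$ and nuisance estimates $\hat\mu_d\in[0,1]$ and $\hat p_d$. We condition on this sample throughout and do not restrict the methods applied to it. We assume that a number $V\ge1$ is known with

$$1/\hat p_d(x)\le V,\qquad p_d(x)/\hat p_d(x)^2\le V\qquad\text{for all }d,x. \tag{1}$$

If $\hat p_d\ge\varepsilon$, then $V=\varepsilon^{-2}$ always works, and $V=2/\varepsilon$ works when $p_d\le2\hat p_d$.

The doubly robust score $\Gamma\in\mathbb R^M$ has components

$$\Gamma_d=\hat\mu_d(X)+\frac{1(D=d)(Y-\hat\mu_d(X))}{\hat p_d(X)} .$$

Direct calculation gives $E(\Gamma\mid X)=\mu+b$, where $b_d=(\mu_d-\hat\mu_d)(p_d/\hat p_d-1)$. Define

$$\beta=\max_k\|P_kc_k(b)\| .$$

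This is the usual product of nuisance errors. It is zero if the propensity scores are known.

The held-out data are independent draws from the population. They consist of $n$ complete records $(X_i,D_i,Y_i)$ and two sets of covariate records, $X'_1,\dots,X'_T$ and $X^\circ_1,\dots,X^\circ_T$. We take $T=ns\ge16$ for an integer $s\ge1$.

## 4 An internally consistent learner for all levels

### 4.1 Algorithm

Let $U_k$ be the covariates not contained in $Z_k$, so that we may write $x=(z_k,u_k)$. Fix a partition of the range of $Z_k$ into $J_k$ *bins*, and let

$$\omega_k^2=E\Big[\,TV\big(\mathcal L(U_k\mid Z_k),\ \mathcal L(U_k\mid\text{bin of }Z_k)\big)^2\Big].$$

Here $\mathcal L$ denotes a conditional distribution, and $TV$ is the largest difference between the probabilities of an event.

The bins serve only to learn the distribution of $U_k$ given $Z_k$. The effects and the inputs may vary arbitrarily within them. For a finite grouping we take the groups as bins. For the IATE, or if $U_k$ is independent of $Z_k$, we take a single bin. In all these cases $\omega_k=0$.

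Choose prior weights $\pi_k>0$ that sum to one. Let $N_{kj}$ be the number of records $X'_t$ in bin $j$ of level $k$, and set

$$\alpha_{kj}=\frac{16}{16+N_{kj}},\qquad \lambda=\frac{16}{16+T},\qquad \eta=\frac1{264V}.$$

Each level carries a weight $w_{k,i}$ and a function $g_{k,t}(z)$, which tracks the gap between the aggregated predictions and the input. Start with $w_{k,1}=\pi_k$ and $g_{k,1}=0$. Divide $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_n$ of length $s$. For $i=1,\dots,n$, perform Steps 1 and 2 for each $t\in I_i$ in turn, and then Step 3.

**Step 1 (prediction).** For every $x$, let

$$\nu_t(x)\in\arg\min_{v\in[0,1]^M}\ \sum_kw_{k,i}\,g_{k,t}(z_k)\,c_k(v). \tag{2}$$

The objective is linear in $v$. We set $v_d=1$ if its coefficient is negative, and $v_d=0$ otherwise.

**Step 2 (one covariate record).** For each $k$, write $X_t^\circ=(Z^\circ_{k,t},U^\circ_{k,t})$, and let $j$ be the bin containing $Z^\circ_{k,t}$. For all $z$ in this bin, set

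$$g_{k,t+1}(z)=(1-\alpha_{kj})\,g_{k,t}(z)+\alpha_{kj}\big[c_k(\nu_t(z,U^\circ_{k,t}))-f_k(z)\big]. \tag{3}$$

In the other bins, $g_{k,t+1}=g_{k,t}$.

**Step 3 (one complete record).** With $Z_{k,i}$ and $\Gamma_i$ computed from the $i$-th complete record, let

$$S_{k,i}=\frac1s\sum_{t\in I_i}g_{k,t}(Z_{k,i})\Big[c_k(\nu_t(X_i)-\Gamma_i)-\tfrac16\,g_{k,t}(Z_{k,i})\Big].$$

Set $w_{k,i+1}\propto w_{k,i}\exp(\eta S_{k,i})$, normalised to sum to one.

**Output.** With $a_t=1-(1-\lambda)^{T-t}$, return

$$\hat\nu=\sum_ta_t\nu_t\Big/\sum_ta_t .$$

Step 1 pushes the predictions towards the inputs of the levels with high weight. Step 3 raises the weight of a level when the data show that departing from its input was harmful. The outcomes are used to assess only one direction per level at a time, which is why the number of groups does not enter the outcome term below.

If every level is an IATE level or a finite grouping with its groups as bins, training takes $O(KT^2)$ operations and a prediction takes $O(KT)$. For other continuous subvectors, (3) evaluates points that mix coordinates of several records, and we make no claim of computational efficiency.

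### 4.2 Theoretical guarantees

**THEOREM 1.** Under the assumptions of Section 3, the learner of Section 4.1 satisfies, for every level $k$,

$$\Big(RMSE_k^2+\tfrac16\|\hat\theta_k-f_k\|_*^2\Big)^{1/2}\le err_k+25\sqrt{\frac{V\log(1/\pi_k)}n}+35\sqrt{\frac{J_k}T}+8\omega_k+4\beta .$$

The bound for level $k$ does not involve the input errors or the numbers of bins of the other levels. Thus a poor input at one level cannot spoil a good input at another beyond the remainder. If the *dml*, *grf* and *mcf* estimates are all listed for each target, the bound holds with the best of the three, separately for each target.

The second term on the left shows that moving away from an input is rewarded. Up to the remainder, the mean squared error falls by at least one sixth of the squared distance moved.

The theory in LM24 assumes independent covariates. In that case all subsets can be handled together, whether the covariates are discrete or continuous.

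**COROLLARY 1.** Suppose the propensity scores are known and at least $\varepsilon$, and the covariates are independent with unknown marginal distributions. Let $L$ inputs be given for every subset $A\subseteq\{1,\dots,p\}$ and every treatment pair, and let $T=n$. Then one internally consistent learner satisfies, for every subset $A$ and every pair,

$$RMSE\le\text{smallest of the $L$ input errors}+60\sqrt{\frac{(|A|+1)\log(p+1)+\log(LM^2)}{\varepsilon n}} .$$

For fixed $p,L,M$ and $\varepsilon$, every input that converges more slowly than $n^{-1/2}$ is therefore matched up to a factor $1+o(1)$.

For root-$n$ estimable targets the remainder is not negligible. A final adjustment deals with them. Let $Z_0$ be a grouping with $J_0$ groups, which appears among the levels with each pair $(d,0)$. Denote these levels by $k(d)$. Let $\tilde\theta_d$ be any estimates of their targets, for example cross-fitted *dml* estimates based on all complete records.

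Take a prediction sample of $N_0$ covariate records that is independent of $\hat\nu$. Let $\hat P_0$ denote group means in this sample, set to zero for empty groups. Define

$$\tilde\nu_0=\hat\nu_0,\qquad\tilde\nu_d=\hat\nu_d+\tilde\theta_d-\hat P_0(\hat\nu_d-\hat\nu_0)\quad(d\ge1).$$

**COROLLARY 2.** In every group present in the prediction sample, the mean of $\tilde\nu_d-\tilde\nu_0$ equals $\tilde\theta_d$. Replacing $\hat\nu$ by $\tilde\nu$ increases each $RMSE_k$ by at most

$$2\max_d\Big\{\|\tilde\theta_d-\theta_{k(d)}\|_*+RMSE_{k(d)}+\sqrt{2J_0/N_0}\Big\}.$$

Hence any valid confidence intervals around $\tilde\theta_d$ apply unchanged to these reported GATEs.

### 4.3 Overview

Table 1 lists the order of the covariate terms in Theorem 1. Different types of levels can be combined in one run. The last row refers to $Z_k\in[0,1]^q$ with

$$TV\big(\mathcal L(U_k\mid Z_k=z),\mathcal L(U_k\mid Z_k=z')\big)\le|z-z'|_\infty^\kappa,\qquad0<\kappa\le1. \tag{4}$$

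**Table 1: Covariate terms by type of level**

| Level | Bins | Order of $\sqrt{J_k/T}+\omega_k$ |
|---|---|---|
| ATE or IATE | one | $T^{-1/2}$ |
| $Z_k$ independent of the other covariates | one | $T^{-1/2}$ |
| $J$ groups, any dependence | the groups | $\sqrt{J/T}$ |
| Continuous $Z_k$ satisfying (4) | cubes (Corollary 3) | $T^{-\kappa/(2\kappa+q)}$ |

## 5 The cost of internal consistency

### 5.1 Minimax cost

Without internal consistency, one could report each $f_k$ as it stands and lose nothing. Any unavoidable excess of $RMSE_k$ over $err_k$ is therefore due to the requirement that the estimates add up.

**DEFINITION 3.** Fix integers $N\ge n\ge1$, $K\ge3$ and $J\ge2$, and numbers $\varepsilon\in(0,1/2]$, $\delta_\mu\in(0,1]$ and $\delta_p\in[0,1]$.

A *problem* specifies a covariate space, a binary treatment, nuisance estimates with $\hat p_d\ge\varepsilon$, and at most $K$ levels. Each level is an IATE level or has at most $J$ groups.

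A distribution is *compatible* with the problem if it has outcomes in $[0,1]$, satisfies the identifying assumptions, and obeys

$$|\mu_d-\hat\mu_d|\le\delta_\mu,\qquad|p_d/\hat p_d-1|\le\delta_p .$$

The learner knows the problem and observes $N$ independent records. Of these, $n$ are complete and the others contain covariates only. The *cost of internal consistency* is

$$Cost=\sup_{\text{problems}}\ \inf_{\text{learners}}\ \sup_{\text{compatible distributions}}\ \max_k\,(RMSE_k-err_k),$$

where the infimum is over all internally consistent learners, randomized or not.

**THEOREM 2.** There are universal constants $0<c<C$ such that, for all values of the parameters in Definition 3,

$$c\,R\le Cost\le C\,R,\qquad R=\min\Big\{\delta_\mu,\ \sqrt{\frac{\log K}{\varepsilon n}}+\sqrt{\frac JN}+\delta_\mu\delta_p\Big\}.$$

The first term is the cost of finding out which inputs to trust. It already arises for groupings by single binary covariates, and it grows with the strength of selection. The second is the cost of learning the composition of the groups. The third arises because residual confounding can hide which of two conflicting inputs is right.

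The cap reflects the option of reporting $\hat\mu$ itself. An experiment with no assumption on the outcome regressions corresponds to $\delta_p=0$ and $\delta_\mu=1$.

### 5.2 The number of groups

LM24 argue in their Proposition 1 that the variance of a GATE obtained by aggregating *mcf* predictions remains stable as the number of groups grows. With an unknown dependence between covariates, no accurate IATE learner can guarantee this for its RMSE. This is so even if the GATEs are known in advance.

**PROPOSITION 1.** Let $0<\gamma\le\min\{1/2,\sqrt{J/(12N)}\}$. There is a family of randomized experiments with $J$ equally large groups in which all GATEs are zero and one known function is uniformly within $\gamma/8$ of the IATE, such that the following holds. Every internally consistent learner based on $N$ records, even if all are complete, satisfies

$$16\,RMSE_{GATE}+32\gamma\,RMSE_{IATE}\ge\gamma$$

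for some member of the family. In particular, if $RMSE_{IATE}\le1/64$ throughout the family, then $RMSE_{GATE}\ge\gamma/32$ for some member.

The same construction shows that the last row of Table 1 is sharp.

**COROLLARY 3.** Fix $q\ge1$ and $\kappa\in(0,1]$. Under (4), the bins can be chosen such that $\sqrt{J_k/T}+\omega_k\le C_q\,T^{-\kappa/(2\kappa+q)}$.

Conversely, for all large $N$ there is a family of randomized experiments, with one level satisfying (4) and one IATE level, on which every internally consistent learner based on $N$ records has worst-case excess $\max_k(RMSE_k-err_k)\ge c_q\,N^{-\kappa/(2\kappa+q)}$. Here $c_q,C_q>0$ depend only on $q$.

## 6 Conclusion

Internal consistency does not require committing to one causal machine learner. With bounded outcomes, unconfoundedness, overlap and held-out data, estimates from different learners can be merged into one IATE function that keeps the RMSE of each, up to the remainder in Theorem 1. For finite groupings and the individual level, Theorem 2 shows that the order of this remainder is the best possible, apart from the cap. The part that grows with the number of groups can be reduced with covariate records, which registers often supply in large numbers.

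The results have limits. They concern the RMSE over the groups of a level, not the error in each single group. The benchmarks are the inputs as trained without the held-out data. Inference is provided only for the grouping in Corollary 2. Finally, the constants are conservative, and we have not studied the learner in simulations. Tuning it for moderate samples and providing inference at the finer levels are topics for further research.

## Appendix A Proofs

### Appendix A.1 Proofs for Theorem 1

Put $y_{k,t}=c_k(\nu_t)-f_k$. Then $|y_{k,t}|\le2$. Since (3) is a convex combination, also $|g_{k,t}|\le2$. Define

$$Q_k=\frac1T\sum_{t=1}^TE\|g_{k,t}\|^2,\qquad\bar g_k=\frac1T\sum_{t=1}^Tg_{k,t},\qquad\bar a=\frac1T\sum_{t=1}^Ta_t .$$

Summing the geometric series gives

$$1\ge\bar a\ge1-\frac1{\lambda T}=1-\frac1{16}-\frac1T\ge\frac78 .$$

Lemma 1 bounds from above the correlation of $g_{k,t}$ with the error of the predictions. Lemma 2 bounds from below its correlation with their departure from the input. Lemma 3 identifies $\bar g_k/\bar a$ with the departure of the final estimate.

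**LEMMA 1.** For every $k$,

$$\frac1T\sum_tE\langle g_{k,t},c_k(\nu_t-\mu)\rangle\le\frac{Q_k}4+6\beta^2+\frac{264V\log(1/\pi_k)}n .$$

**Proof:** Let $E_i$ denote expectation given all records $X'_t$ and $X^\circ_t$ and the first $i-1$ complete records. These determine $w_{k,i}$, as well as $\nu_t$ and $g_{k,t}$ for $t\in I_i$. The $i$-th complete record is independent of them. Put

$$A_{k,i}=\frac1s\sum_{t\in I_i}\langle g_{k,t},c_k(\nu_t-\mu)\rangle,\qquad Q_{k,i}=\frac1s\sum_{t\in I_i}\|g_{k,t}\|^2 .$$

Because $\mu(x)\in[0,1]^M$ is feasible in (2),

$$\sum_kw_{k,i}A_{k,i}\le0. \tag{A.1}$$

The function $g_{k,t}$ depends on $Z_k$ only. Hence

$$|\langle g_{k,t},c_k(b)\rangle|=|\langle g_{k,t},P_kc_k(b)\rangle|\le\beta\|g_{k,t}\|\le\frac{\|g_{k,t}\|^2}{12}+3\beta^2 .$$

Together with $E(\Gamma\mid X)=\mu+b$, this yields

$$A_{k,i}-\frac{Q_{k,i}}4-3\beta^2\ \le\ E_iS_{k,i}\ \le\ A_{k,i}-\frac{Q_{k,i}}{12}+3\beta^2. \tag{A.2}$$

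The bracket in the definition of $S_{k,i}$ equals

$$\big[c_k(\nu_t-\hat\mu)-g_{k,t}/6\big]-c_k(\Gamma-\hat\mu).$$

The first part is at most $3$ in absolute value. At most one component of $\Gamma-\hat\mu$ is non-zero. By (1), the second part is therefore at most $V$ in absolute value, and its second moment given $X$ is at most $2V$. So the bracket has conditional second moment at most $18+4V\le22V$. Applying Jensen's inequality to the average over the block, we obtain

$$|S_{k,i}|\le8V,\qquad\eta\,E_iS_{k,i}^2\le22V\eta\,Q_{k,i}=\frac{Q_{k,i}}{12}. \tag{A.3}$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, (A.1) to (A.3) imply

$$E_i\sum_kw_{k,i}e^{\eta S_{k,i}}\le1+3\eta\beta^2 .$$

By the definition of the weights,

$$\sum_k\pi_k\exp\Big(\eta\sum_{i=1}^nS_{k,i}\Big)=\prod_{i=1}^n\sum_kw_{k,i}e^{\eta S_{k,i}} .$$

The expectation of this quantity is thus at most $\exp(3\eta n\beta^2)$. Keeping only the $k$-th term on the left and applying Jensen's inequality gives

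$$\frac1n\sum_iES_{k,i}\le3\beta^2+\frac{\log(1/\pi_k)}{\eta n}.$$

The left inequality in (A.2) completes the proof. ■

We now fix a level and suppress the index $k$. Let $\phi_j$ be the probability of bin $j$. Bins of probability zero play no role. Put $\lambda_j=\alpha_j\phi_j$.

For $z$ in bin $j$, let $\bar y_t(z)$ be the integral of $y_t(z,u)$ over $u$ with respect to $\mathcal L(U\mid Z\in\text{bin }j)$. Since $f$ does not depend on $u$ and $|c(\nu_t)|\le1$,

$$\|\bar y_t-Py_t\|\le2\omega. \tag{A.4}$$

Let $\mathcal F_t$ be generated by all records $X'$, all complete records, and $X_1^\circ,\dots,X^\circ_{t-1}$. It determines $g_t$ and $\nu_t$, and $X_t^\circ$ is independent of it. By (3), for $z$ in bin $j$,

$$E[g_{t+1}(z)-g_t(z)\mid\mathcal F_t]=\lambda_j(\bar y_t(z)-g_t(z)),\qquad E[(g_{t+1}(z)-g_t(z))^2\mid\mathcal F_t]\le16\alpha_j\lambda_j. \tag{A.5}$$

Write $E'$ for expectation given the records $X'$, which determine $\alpha_j$ and $\lambda_j$. We also use the binomial inequality

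$$E\frac1{1+N_j}=\frac{1-(1-\phi_j)^{T+1}}{(T+1)\phi_j}\le\frac1{T\phi_j}. \tag{A.6}$$

**LEMMA 2.**

$$\frac1T\sum_tE\langle g_t,y_t\rangle\ge\frac{11}{12}Q-\frac{128J}T-12\omega^2 .$$

**Proof:** Expand $g_{t+1}(z)^2$, use (A.5), and sum over $t$. As $g_1=0$, for $z$ in bin $j$,

$$0\le E'g_{T+1}(z)^2\le2\lambda_j\sum_tE'\big[g_t(z)(\bar y_t(z)-g_t(z))\big]+16T\alpha_j\lambda_j .$$

Divide by $2T\lambda_j$, integrate over $z$ and take expectations. Since $\alpha_j\le16/(1+N_j)$, (A.6) gives

$$\frac1T\sum_tE\langle g_t,\bar y_t\rangle\ge Q-8\sum_j\phi_jE\alpha_j\ge Q-\frac{128J}T .$$

Finally, by (A.4),

$$\langle g_t,y_t\rangle=\langle g_t,Py_t\rangle\ge\langle g_t,\bar y_t\rangle-2\omega\|g_t\|\ge\langle g_t,\bar y_t\rangle-\frac{\|g_t\|^2}{12}-12\omega^2 .\qquad■$$

**LEMMA 3.**

$$\|\bar g/\bar a-(\hat\theta-f)\|_*\le16\sqrt{J/T}+2\omega .$$

**Proof:** Fix $z$ in bin $j$ and suppress it. By (A.5),

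$$g_{t+1}=(1-\lambda_j)g_t+\lambda_j\bar y_t+\xi_t,$$

where the $\xi_t$ are martingale differences with conditional variance at most $16\alpha_j\lambda_j$. Let $a_t(x)=1-(1-x)^{T-t}$, so that $a_t=a_t(\lambda)$. Solving the recursion and averaging over time gives

$$\bar g=\frac1T\sum_ta_t\bar y_t+\frac1T\sum_t\big(a_t(\lambda_j)-a_t(\lambda)\big)\bar y_t+\frac1{T\lambda_j}\sum_ta_t(\lambda_j)\xi_t. \tag{A.7}$$

We treat the three terms in turn.

*First term.* By the definition of $\hat\nu$, we have $T^{-1}\sum_ta_tPy_t=\bar a(\hat\theta-f)$. By (A.4), the first term is within $2\bar a\omega$ of this function in norm.

*Second term.* On $[0,1]$, the function $a_t(\cdot)$ is concave and non-decreasing, vanishes at zero, and is at most one. For $0<x\le x'\le1$, concavity gives $a_t(x)\ge(x/x')a_t(x')$, and so

$$0\le a_t(x')-a_t(x)\le1-x/x'\le x'/x-1 .$$

Consequently $|a_t(\lambda_j)-a_t(\lambda)|\le\min\{1,|\lambda/\lambda_j-1|\}$. Moreover,

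$$\Big|\frac\lambda{\lambda_j}-1\Big|=\frac{|N_j-T\phi_j+16(1-\phi_j)|}{(16+T)\phi_j}\le\frac{|N_j-T\phi_j|}{T\phi_j}+\frac{16}{T\phi_j}.$$

Use $\min\{1,x+x'\}\le x+\sqrt{x'}$ for $x,x'\ge0$, together with $Var(N_j)\le T\phi_j$. It follows that $\max_t|a_t(\lambda_j)-a_t(\lambda)|$ has root mean square at most $5/\sqrt{T\phi_j}$. Since $|\bar y_t|\le2$, the second term has second moment at most $100/(T\phi_j)$. Integrating over $z$ bounds its $\|\cdot\|_*$ norm by $10\sqrt{J/T}$.

*Third term.* Under $E'$, the coefficients are fixed and the $\xi_t$ are orthogonal. The second moment is therefore at most $16\alpha_j/(T\lambda_j)=16/(T\phi_j)$. The $\|\cdot\|_*$ norm is at most $4\sqrt{J/T}$.

Adding the three bounds and dividing by $\bar a\ge7/8$ proves the lemma. ■

**Proof of Theorem 1:** Let $e=\theta-f$. This function is not random, and $\|e\|=err$. Since $Pc(\mu)=\theta$,

$$\langle g_t,e\rangle=\langle g_t,y_t\rangle-\langle g_t,c(\nu_t-\mu)\rangle .$$

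Average over $t$ and apply Lemmas 1 and 2. With $Q\ge\|\bar g\|_*^2$, which follows from Jensen's inequality, we obtain

$$E\langle\bar g,e\rangle\ge\frac23\|\bar g\|_*^2-\rho,\qquad\rho=\frac{264V\log(1/\pi)}n+\frac{128J}T+12\omega^2+6\beta^2 .$$

Put $H=\bar g/\bar a$. Then

$$\|H-e\|_*^2=\|H\|_*^2-2E\langle H,e\rangle+err^2\le err^2-\Big(\frac{4\bar a}3-1\Big)\|H\|_*^2+\frac{2\rho}{\bar a}.$$

As $\bar a\ge7/8$, this implies

$$\Big(\|H-e\|_*^2+\tfrac16\|H\|_*^2\Big)^{1/2}\le err+\sqrt{16\rho/7}.$$

The left side is the Hilbert space norm of the pair $(H-e,\ H/\sqrt6)$. Replacing $H$ by $\hat\theta-f$ turns it into the left side of the theorem. By Lemma 3, the replacement changes it by at most $\sqrt{7/6}\,(16\sqrt{J/T}+2\omega)$.

Bound $\sqrt\rho$ by the sum of the square roots of its four terms. The resulting coefficients of $\sqrt{V\log(1/\pi)/n}$, $\sqrt{J/T}$, $\omega$ and $\beta$ are at most $24.6$, $17.2+17.3$, $5.3+2.2$ and $3.8$. ■

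### Appendix A.2 Proofs for Corollaries 1 and 2

**Proof of Corollary 1:** Take $\hat p_d=p_d$, so that $\beta=0$ and (1) holds with $V=1/\varepsilon$. Use one bin for every level. Independence gives $\omega_k=0$. Give each input for subset $A$ the prior weight

$$\pi_k=\Big[(p+1)\binom p{|A|}L\binom M2\Big]^{-1}.$$

These weights sum to one, and $\log(1/\pi_k)\le(|A|+1)\log(p+1)+\log(LM^2)$. The right side exceeds one, so the term $35/\sqrt n$ in Theorem 1 can be absorbed by raising the constant from 25 to 60. ■

**Proof of Corollary 2:** The first claim holds by construction.

Let $P_0$ denote population means in the groups of $Z_0$. Fix a function $h$ with $|h|\le1$, and suppose a group contains $r$ records of the prediction sample. The conditional mean squared difference between $\hat P_0h$ and $P_0h$ in that group is at most $1/\max\{r,1\}\le2/(1+r)$. The calculation in (A.6) then gives $\|\hat P_0h-P_0h\|_*^2\le2J_0/N_0$.

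Apply this to $h=\hat\nu_d-\hat\nu_0$, conditionally on $\hat\nu$. By the triangle inequality,

$$\|\tilde\nu_d-\hat\nu_d\|_*\le\|\tilde\theta_d-\theta_{k(d)}\|_*+RMSE_{k(d)}+\sqrt{2J_0/N_0}.$$

Each contrast contains at most two such corrections, and $P_k$ is a contraction. ■

### Appendix A.3 Proofs for Proposition 1 and Corollary 3

In all lower bounds, the treatment and the outcome are binary, and $\mu_0=\hat\mu_0=1/2$. The potential outcomes are drawn independently of $D$ given $X$. We write $\tau=\mu_1-\mu_0$ and $\hat\tau=\hat\nu_1-\hat\nu_0$. Learners with an infinite RMSE can be ignored.

**Proof of Proposition 1:** Let $X=(Z,U)$, where $Z$ is uniform on $\{1,\dots,J\}$ and $U\in\{-1,1\}$. For $\sigma\in\{-1,1\}^J$, set

$$E(U\mid Z=j)=h(j)=\gamma\sigma_j,\qquad p_1=\tfrac12,\qquad\tau(z,u)=\frac{u-h(z)}8 .$$

All GATEs are zero, and $u/8$ is within $\gamma/8$ of $\tau$.

*Reduction to estimating $h$.* Every estimate has the form $\hat\tau=A(Z)+B(Z)U$, and its aggregate is $A+Bh$. The variance of $\hat\tau-\tau$ given $Z$ and the data is $(B-1/8)^2(1-h^2)$. Since $|h|\le1/2$, it follows that $\|B-1/8\|_*\le2\,RMSE_{IATE}$.

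Consider $\hat h=-8A$. We have

$$\hat h-h=-8(A+Bh)+8(B-1/8)h,$$

and therefore

$$\|\hat h-h\|_*\le8\,RMSE_{GATE}+16\gamma\,RMSE_{IATE}. \tag{A.8}$$

*Lower bound for $h$.* We use Assouad's argument. Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Bound Kullback–Leibler divergences by chi-squared divergences. Given $Z=j$, the divergence for $U$ is at most $4\gamma^2/(1-\gamma^2)\le16\gamma^2/3$. The two values of $\mu_1$ lie in $[5/16,11/16]$ and differ by $\gamma/4$, so the divergence for $Y$ given $(X,D)$ is at most $\gamma^2/3$.

The divergence for the whole sample is thus at most $6N\gamma^2/J\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(x-\gamma)^2+(x+\gamma)^2\ge2\gamma^2$ for all $x$,

$$E_\sigma(\hat h(j)-\gamma\sigma_j)^2+E_{\sigma'}(\hat h(j)-\gamma\sigma_j')^2\ge\gamma^2 .$$

Averaging over $j$ and $\sigma$ shows that $\|\hat h-h\|_*^2\ge\gamma^2/2$ for some $\sigma$. In particular $\|\hat h-h\|_*\ge\gamma/2$, and (A.8) gives the claim. ■

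**Proof of Corollary 3:** Use $r^q$ cubes of side $1/r$ as bins. The distribution of $U_k$ given a bin is a mixture of its distributions given the points of that bin. Hence (4) implies $\omega_k\le r^{-\kappa}$. The choice $r=\lceil T^{1/(2\kappa+q)}\rceil$ gives the upper bound.

For the lower bound, let $Z$ be uniform on $[0,1]^q$ and put

$$r=\lceil N^{1/(2\kappa+q)}\rceil,\qquad J=r^q,\qquad\gamma=r^{-\kappa}/4 .$$

Then $\gamma^2\le J/(12N)$. Let $\psi(z)$ be the minimum of one and $4r$ times the sup-norm distance from $z$ to the boundary of its cube. Repeat the preceding construction with $h(z)=\gamma\sigma_j\psi(z)$ on cube $j$. Condition (4) holds because

$$\tfrac12|h(z)-h(z')|\le\min\{\gamma,\ 2\gamma r|z-z'|_\infty\}\le|z-z'|_\infty^\kappa .$$

As $|h|\le\gamma$, both (A.8) and the divergence bound remain valid. Since $\psi=1$ on a fraction $2^{-q}$ of each cube, the same argument gives $\|\hat h-h\|_*^2\ge2^{-q}\gamma^2/2$ for some $\sigma$.

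Take the inputs $0$ for the level $Z$ and $u/8$ for the IATE. If $\Delta$ is the worst-case excess of a learner, then (A.8) yields

$$2^{-q/2}\gamma\le16\Delta+32\gamma(\Delta+\gamma/8)\le24\Delta+4\gamma^2 .$$

For large $N$, this gives $\Delta\ge2^{-q/2}\gamma/48$. ■

### Appendix A.4 Proofs for Theorem 2

For a given problem and learner, let $\Delta$ denote the supremum of $\max_k(RMSE_k-err_k)$ over the compatible distributions.

**LEMMA 4.** There is a problem in which every learner has

$$\Delta\ge\frac14\min\Big\{\delta_\mu,\sqrt{\frac{\log(K-1)}{\varepsilon n}}\Big\}.$$

**Proof:** The argument is a constrained risk inequality in the manner of Brown and Low (1996). Let $\gamma$ be twice the claimed bound.

Let $X=(Z_1,\dots,Z_{K-1})$ consist of independent uniform signs, and set $p_1=\hat p_1=\varepsilon$ and $\hat\mu_1=1/2$. Level $k<K$ conditions on $Z_k$ and has input $\gamma Z_k$. Level $K$ is the IATE and has input zero.

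Distribution $0$ has $\tau=0$, and distribution $k<K$ has $\tau=\gamma Z_k$. All are compatible. Put $t_k=\langle\hat\tau,Z_k\rangle$.

Under distribution $0$ the IATE input is exact. Bessel's inequality gives $\sum_{k<K}E_0t_k^2\le\Delta^2$. Choose $k$ with $E_0t_k^2\le\Delta^2/(K-1)$.

Under distribution $k$ the input of level $k$ is exact, so $E_kt_k\ge\gamma-\Delta$. The likelihood ratio of the sample under distribution $k$ with respect to distribution $0$ has second moment $(1+4\varepsilon\gamma^2)^n\le K-1$ under the latter. The Cauchy–Schwarz inequality therefore gives $E_kt_k\le\Delta$. Hence $\Delta\ge\gamma/2$. ■

**LEMMA 5.** There is a problem in which every learner has

$$\Delta\ge\frac1{40}\min\Big\{\frac{\delta_\mu}8,\sqrt{\frac J{12N}}\Big\}.$$

**Proof:** Let $\gamma$ be the minimum in the statement. Use the family of Proposition 1 with $\hat p_1=1/2$ and $\hat\mu_1=1/2+u/8$. All its members are compatible. Take the inputs $0$ for the GATE and $u/8$ for the IATE. Since $\gamma\le1/8$,

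$$\gamma\le16\Delta+32\gamma(\Delta+\gamma/8)\le20\Delta+\gamma/2 .\qquad■$$

**LEMMA 6.** If $\delta_p>0$, there is a problem in which every learner has $\Delta\ge\delta_\mu\delta_p/16$.

**Proof:** We use a mixture over signs, as in Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), Balakrishnan, Kennedy, and Wasserman (2023), and Jin and Syrgkanis (2024).

Put $\gamma=\delta_\mu/2$ and $\delta=\delta_p/2$. Let $X$ be uniform on $\{1,\dots,r\}$, where $r\ge\max\{4n^2,64/\delta^2\}$. Set $\hat p_1=\hat\mu_1=1/2$. There are two levels: the ATE with input $0$, and the IATE with the constant input $\gamma\delta$. Let $\bar\tau$ be the population mean of $\hat\tau$.

Distribution $0$ has $p_1=1/2$ and $\tau=\gamma\delta$. Its IATE input is exact, so $E_0|\bar\tau-\gamma\delta|\le\Delta$.

For $\sigma\in\{-1,1\}^r$, distribution $\sigma$ has $p_1(x)=(1+\delta\sigma_x)/2$ and $\tau(x)=\gamma\sigma_x$. All these distributions are compatible. If $\bar\sigma$ is the mean of the signs, the ATE is $\gamma\bar\sigma$ and its input error is $\gamma|\bar\sigma|$. Thus $E_\sigma|\bar\tau|\le\Delta+2\gamma|\bar\sigma|$. For the uniform mixture over $\sigma$,

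$$E_{mix}|\bar\tau|\le\Delta+2\gamma/\sqrt r\le\Delta+\gamma\delta/4 .$$

Averaged over $\sigma_x$, the distribution of $(D,Y)$ given $X=x$ is the same as under distribution $0$. Indeed, the treatment probability averages to $1/2$, the control outcome is unchanged, and $P(D=1,Y=1\mid X=x)$ averages to $(1/2+\gamma\delta)/2$.

The signs are independent. So the two laws of the sample coincide on the event that the $n$ complete records have distinct covariates, which has probability at least $1-n^2/r\ge3/4$. Integrating $\gamma\delta\le|\bar\tau-\gamma\delta|+|\bar\tau|$ over this event gives

$$\tfrac34\gamma\delta\le2\Delta+\tfrac14\gamma\delta .$$

Hence $\Delta\ge\gamma\delta/4$. ■

**Proof of Theorem 2:** For $K\ge3$ we have $\log(K-1)\ge\frac12\log K$. Moreover,

$$R\le\min\Big\{\delta_\mu,\sqrt{\frac{\log K}{\varepsilon n}}\Big\}+\min\Big\{\delta_\mu,\sqrt{\frac JN}\Big\}+\delta_\mu\delta_p .$$

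The lower bound therefore follows from Lemmas 4 to 6.

For the upper bound, the learner $\hat\nu=\hat\mu$ has $RMSE_k\le2\delta_\mu$ at every level, so $Cost\le2\delta_\mu$. If $n<48$, then $R$ is at least a universal multiple of $\delta_\mu$, and we are done.

Otherwise, use $n'=\lfloor n/3\rfloor$ complete records, and keep only the covariates of the remaining $N-n'\ge2n'$ records. Put

$$s=\Big\lfloor\frac{N-n'}{2n'}\Big\rfloor,\qquad T=n's .$$

Then $n'\ge n/4$ and $T\ge\max\{16,N/6\}$.

Apply Theorem 1 with $\pi_k=1/K$ and $V=2/\varepsilon$. This value of $V$ is valid because $\delta_p\le1$. Use one bin for an IATE level and the groups as bins otherwise, so that $J_k\le J$ and $\omega_k=0$. Finally, $|b_d|\le\delta_\mu\delta_p$ gives $\beta\le2\delta_\mu\delta_p$. It follows that

$$Cost\le25\sqrt{\frac{8\log K}{\varepsilon n}}+35\sqrt{\frac{6J}N}+8\delta_\mu\delta_p .$$

Together with $Cost\le2\delta_\mu$, this proves the theorem. ■
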